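# Universal Induction Can Satisfy Nicod's Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leike and Hutter showed that under Solomonoff's prior $M$ a black raven can lower the belief that all ravens are black. They concluded that Nicod's criterion should be given up. We show that universal prediction is compatible with the criterion. For every $\varepsilon>0$ there is a limit computable prior $P\ge(1-\varepsilon)M$ under which *every* computable universal law is confirmed by all but finitely many of its tests, on *every* sequence that obeys it. Some exceptions are unavoidable in general, but for laws of the form 'all $F$s are $G$s' we remove them entirely. The optimal price is one bit of total log-loss for the raven hypothesis, and between $k-2$ and $k-1$ bits for all such laws over $k$ kinds of objects. These exception-free priors also converge to the truth about every effectively closed hypothesis on every sequence. Solomonoff's prior, normalized or not, fails to do so even for the raven hypothesis.

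## 1 Introduction

A theory of induction has two tasks: to predict observations, and to say when observations support a general law. Solomonoff's prior $M$ [20] performs the first task in every computable environment. Its error bounds follow from *dominance*: up to a constant factor, $M$ is at least as large as any computable measure. A prior $P\ge cM$ inherits these bounds, and its total log-loss exceeds that of $M$ by at most $\log_2(1/c)$ bits on every sequence.

Dominance also bears on the second task. If the data are drawn from a computable measure that obeys a law, then the belief in that law tends to one almost surely [3, 7, 19]. This leaves open what a single observation does, and what happens when the law is simple but the rest of the world is not. Putting Solomonoff's account of confirmation on a firm footing is among Hutter's open problems [8, Sec. 4].

The classical requirement on single observations is *Nicod's criterion*: a law is confirmed by its positive instances. It is the central premise of Hempel's paradox about the hypothesis $H$ that all ravens are black [6]. It holds for Carnap's priors [17] and fails for others [4]; Afshar and Sunehag [1] give sufficient conditions for either outcome.

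Leike and Hutter [14] studied the criterion for Solomonoff induction. Under $M$, the belief in $H$ falls infinitely often on every computable sequence that obeys $H$. Under the normalized prior $M_{\mathrm{norm}}$ it falls finitely often on those sequences, but infinitely often on some incomputable one. They attribute the failure to the criterion. But must a universal predictor violate it?

We show that it need not. All our priors are limit computable, as is $M_{\mathrm{norm}}$, and none of their guarantees assumes anything about how the data are generated.

- At an arbitrarily small cost in log-loss, one prior satisfies Nicod's criterion for all computable laws at once, with finitely many exceptions per law and sequence (Theorem 8). Exceptions cannot be avoided (Example 3).
- For laws of the form 'all $F$s are $G$s', the criterion can hold at every step of every sequence (Theorem 9). This costs one bit for each kind of object that the laws may exclude. The bound is optimal if two further kinds exist, and within one bit of optimal otherwise (Theorem 11).
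- The prior of Theorem 9 learns everything that any computable method learns in the limit (Corollary 10). In contrast, $M$ and $M_{\mathrm{norm}}$ can doubt a true $H$ forever (Theorem 2).

The closest work on arbitrary sequences concerns short-term prediction. The prior $M_{\mathrm{norm}}$ learns to predict computable subpatterns [13], although its errors need not be summable [2], and reflective oracles extend this to stochastic patterns [12]. Levin's neutral measure [15] makes every sequence random. Belief in a law concerns the whole infinite future, and these results give neither its convergence nor its monotonicity. In formal learning theory [11, 18], Juhl [9] proved that each solvable problem of a broad type is solved by some prior. Corollary 10 provides a single prior that also dominates $M$.

The notation is collected at the end of the paper.

## 2 Preliminaries

Let $\mathcal X$ be a linearly ordered alphabet of $k\ge2$ symbols. We use $x,y$ for finite strings, $\omega$ for infinite strings, and $\epsilon$ for the empty string. Prefixes are written $\omega_{1:t}$ and $\omega_{<t}$, and $x^-$ is $x$ without its last symbol. The relations $\sqsubseteq$ and $\sqsubset$ mean prefix and proper prefix. The cylinder $\Gamma_x$ is the set of infinite extensions of $x$. A *path* is the sequence of prefixes of a string, and the *step* from $x$ to $xa$ takes place at time $|x|+1$.

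*Measures* on $\mathcal X^\infty$ or $\mathcal X^n$ are finite but need not be normalized. We write $P(x)$ for the mass of the extensions of $x$, and $\Delta_\omega$ for the unit mass at $\omega$. A *prior* is a probability measure on $\mathcal X^\infty$ with $P(x)>0$ for all $x$. Throughout, $\varepsilon\in(0,\frac12]$ is rational. Since it is arbitrary, proofs may lose a factor $1-O(\varepsilon)$ where a statement has $1-\varepsilon$.

For a universal monotone machine $U$ with uniformly random input, $M(x)$ is the probability that the output begins with $x$. The output may be finite, so $M$ is only a semimeasure. It is lower semicomputable and dominates every lower semicomputable semimeasure [16, Sec. 4.5]. Its normalization is given by $M_{\mathrm{norm}}(a\mid x):=M(xa)/\sum_bM(xb)$.

A function is *limit computable* iff it can be computed to any precision with an oracle for the halting problem. This is the only oracle we use. A set $L\subseteq\mathcal X^\infty$ is *effectively closed* iff its complement is a recursively enumerable union of cylinders. A string $x$ *refutes* $L$ iff $\Gamma_x\cap L=\emptyset$. By compactness, refutation is recursively enumerable, so the oracle decides it.

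We need two ways of measuring functions along paths. For $d:\mathcal X^*\to[0,\infty)$ put
$$\tau_d(x):=\sup_{\omega\in\Gamma_x}\sum_{t>|x|}d(\omega_{1:t}),\qquad\text{so that}\qquad \tau_d(x)\ge d(xa)+\tau_d(xa).\tag{1}$$
We call $d$ *uniformly summable* iff it is limit computable and, for each rational $\delta>0$, the oracle can find an $N$ with $\tau_d(x)\le\delta$ for all $|x|\ge N$. In this case $\tau_d$ is limit computable too.

For a real function $g$ on strings of length at most $n$ put
$$\|g\|_n:=\max_{|x|\le n}|g(x)|+\max_{y\in\mathcal X^n}\sum_{t=1}^n|g(y_{1:t})-g(y_{<t})|.$$
This norm satisfies $\|gg'\|_n\le\|g\|_n\|g'\|_n$. If $0\le g\le c$ and every path splits into at most $p$ intervals on which $g$ is monotone, then $\|g\|_n\le2pc$.

The following operation is Solomonoff normalization on a subtree. The identity it satisfies is familiar from the Kaplan–Meier estimator [10], and is also the idea behind [2, Sec. 2, Example 2].

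**Lemma 1 (Rerouting).** *Let $\nu$ be a strictly positive measure on $\mathcal X^n$, let $\emptyset\ne W\subseteq\mathcal X^n$, and let $T$ be the set of prefixes of elements of $W$. Define a measure $\nu^W$ concentrated on $W$ by*
$$\nu^W(\epsilon):=\nu(\epsilon),\qquad \nu^W(xa):=\nu^W(x)\frac{\nu(xa)}{\sum_{b:\,xb\in T}\nu(xb)}\quad(xa\in T).$$
*On $T$, the ratio $\rho:=\nu/\nu^W$ lies in $(0,1]$ and satisfies*
$$\rho(x)-\rho(xa)=\frac{\sum_{b:\,xb\notin T}\nu(xb)}{\nu^W(x)}\ge0.$$

*Proof.* We have $\rho(\epsilon)=1$ and $\rho(xa)=\sum_{b:\,xb\in T}\nu(xb)/\nu^W(x)$. ∎

## 3 Laws and the Black Ravens

**Setup.** A *law* is an effectively closed set that contains no cylinder. Thus a false law is eventually refuted, while no finite amount of data verifies a true one.

The symbols of $\mathcal X$ stand for kinds of objects. A hypothesis 'all $F$s are $G$s' excludes the nonempty set $S$ of kinds that are $F$ but not $G$. It is the law
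$$H_S:=(\mathcal X\setminus S)^\infty.$$
In the raven problem, as in [14], $\mathcal X=\{BR,\overline BR,B\overline R,\overline B\,\overline R\}$ and $H=H_{\{\overline BR\}}$. General laws may refer to time and to earlier observations in any computable way.

**Confirmation and Tests.** The step from $x$ to $xa$ *confirms* $L$ iff $P(L\mid xa)>P(L\mid x)$. It *tests* $L$ iff $x$ does not refute $L$ but $xb$ does for some symbol $b$. We take Nicod's criterion to say that *every test that a law survives confirms it*.

Tests are the only steps at which confirmation can be demanded. At any other step all symbols are compatible with an unrefuted law, and a belief cannot rise whatever is observed. Every step tests $H_S$ until it is refuted, so for $H$ our criterion implies the one in [14].

Before constructing priors, we show that Solomonoff induction has a more basic defect than non-monotonicity. Here $M(H^c\mid x)$ is the conditional probability that $U$ prints a non-black raven.

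**Theorem 2 (Persistent Doubt under $M$ and $M_{\mathrm{norm}}$).** *For every $U$ there are $c>0$ and a limit computable $\omega\in H$ such that*
$$M_{\mathrm{norm}}(H^c\mid\omega_{1:t})\ge M(H^c\mid\omega_{1:t})\ge c\quad\text{for infinitely many }t.$$

*Proof.* Write $0$ for $BR$ and $1$ for $\overline B\,\overline R$. Let $M_s$ be computable rational approximations increasing to $M$. We maintain a chain $x^1\sqsubset\dots\sqsubset x^\ell$, initially empty, where $x^0=\epsilon$ and $x^i=x^{i-1}0^{n_i}1$. A string that enters the chain at position $i$ receives weight $2^{-i}$. Let $F_s(x)$ be the total weight on $x$ and its extensions before stage $s$.

At stage $s$, look for the least $i\ge1$ with $M_s(x^i)>F_s(x^i)$. If there is one, *abandon* $x^i$: delete $x^i,\dots,x^\ell$ from the chain and append $x^{i-1}0^{n_i+1}1$. Otherwise append $x^\ell1$.

No weight is added to extensions of a string after it is abandoned. The minimal abandoned strings form a prefix-free set, so the weight on them and their extensions is at most $1$. All other weight lies on the current chain. Hence the final weights $p(y)$ sum to at most $2$. They are lower semicomputable, so dominance gives $c>0$ with $M(y\,\overline BR)\ge c\,p(y)$ for all $y\in\{0,1\}^*$.

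Once $x^{i-1}$ is final, the strings abandoned at position $i$ are incomparable, and each has $M$-mass above $2^{-i}$. By induction every position stabilizes, and the final strings define a limit computable $\omega\in H$. Since a final $x^i$ is never deleted,
$$c\,M(x^i)\le c\sum_{y\sqsupseteq x^i}p(y)\le\sum_{y\in\{0,1\}^*,\ y\sqsupseteq x^i}M(y\,\overline BR)\le M(x^i)\,M(H^c\mid x^i).$$
Finally, normalization can only increase the conditional probability of a finite continuation. ∎

## 4 Confirming Every Law

We begin with a limit on what is possible, in the spirit of Goodman's riddle [5].

**Example 3 (Exceptions Are Unavoidable).** Let $L$ say that $H$ holds and every $\overline B\,\overline R$ is directly followed by $BR$. Let $L'$ say that $H$ holds and every $\overline B\,\overline R$ is directly followed by $B\overline R$. A prior $P\ge cM$ gives positive mass to $(BR)^\infty$, so after enough black ravens both laws have probability above $\frac12$. Now a green apple $\overline B\,\overline R$ is observed. Both laws survive this test, but they have become mutually exclusive. Hence one of them is disconfirmed. ◊

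Conflicts between laws therefore have to be settled by priority.

### 4.1 Setup

Let $L_1,L_2,\dots$ be an effective list of all effectively closed sets, beginning with the $k$ laws $H_{\{a\}}$. The *truth vector* of $\omega$ at level $m$ is $(\mathbf 1[\omega\in L_j])_{j\le m}$. The *guess* $\sigma_m(x)\in\{0,1\}^m$ is the lexicographically greatest truth vector of an element of $\Gamma_x$. It is a prefix of $\sigma_{m+1}(x)$, and we call its $j$th bit $s_j(x)$. The oracle computes these bits in turn by deciding whether $x$ refutes finite intersections of the $L_j$.

The step from $x$ to $xa$ is an *$m$-surprise* iff $\sigma_m(xa)\ne\sigma_m(x)$. It is then a surprise at all higher levels too. The *hazard* of an $m$-surprise under a measure $P$ is
$$h_m^P(x):=\sum_{a:\ \sigma_m(xa)\ne\sigma_m(x)}P(xa)/P(x).$$

**Lemma 4 (Guesses).**

1. *Along every $\omega$, the guess $\sigma_m$ is nonincreasing and eventually equals the truth vector of $\omega$.*
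2. *Every $x$ has an extension $z(x)\in\Gamma_x$ with no surprise of any level after time $|x|$. It is limit computable uniformly in $x$.*
3. *There is a limit computable prior $Q\ge M$ such that, given $m$ and $\delta>0$, the oracle can find $n$ with $Q(\text{there is an $m$-surprise after time }n)\le\delta$.*

*Proof.* (1) We have $\sigma_m(x)=\max_a\sigma_m(xa)$. A long enough prefix of $\omega$ refutes each of $L_1,\dots,L_m$ that does not contain $\omega$. From then on, no extension has a greater truth vector than $\omega$.

(2) The set of symbols $a$ with $\sigma_m(xa)=\sigma_m(x)$ is nonempty and shrinks as $m$ grows. It is eventually a singleton, because the list contains all cylinders. Append that symbol and repeat.

(3) Let $Q$ be the distribution of the output of $U$, with every finite output $y$ replaced by $z(y)$. This is a limit computable prior with $Q\ge M$, and the replacement creates no surprises.

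Suppose the step from $x$ to $xa$ is an $m$-surprise, and let $J:=\{j\le m:s_j(x)=1\}$. Then $xa$ refutes $L_J:=\bigcap_{j\in J}L_j$ while $x$ does not. So it suffices to bound, for each $J\subseteq\{1,\dots,m\}$, the probability that the output first refutes $L_J$ after time $n$. This probability tends to zero. It is a difference of two uniformly lower semicomputable numbers, so the oracle can search for $n$. ∎

Beliefs usually fluctuate so much that their total variation along a path is infinite. The next lemma is our main tool against this. It is essential that its bounds do not depend on the horizon $n$. Let $c_m:=(1+2^{5m})^{2^m}$. All $O$-constants in this subsection are absolute.

**Lemma 5 (Smoothing).** *Let $m\ge1$ and let $\nu$ be a strictly positive measure on $\mathcal X^n$. There are measures $\nu_v$, $v\in\{0,1\}^m$, concentrated on $W_v:=\{y\in\mathcal X^n:\sigma_m(y)=v\}$, whose sum $\nu^*$ has the following properties.*

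1. *$\nu^*\ge\nu$ and $\nu^*(\epsilon)\le c_m\nu(\epsilon)$.*
2. *$\sum_{t=0}^{n-1}h_m^{\nu^*}(y_{1:t})\le2^{-4m}$ for every $y\in\mathcal X^n$.*
3. *Along every path, $\nu^*/\nu$ decreases in at most $2^m$ steps.*
4. *$\big\|\mathbf 1[v<\sigma_m]\,\nu_v/(\nu+\nu^*)\big\|_n=O(2^{-4m})$ for every $v$.*

*The oracle computes these measures from $\nu$.*

*Proof.* Let $A:=2^{5m}$, and let $T_v$ be the set of prefixes of elements of $W_v$. If $x\in T_v$ then $\sigma_m(x)\ge v$. If $|x|\le n$ and $\sigma_m(x)=v$, then $x\in T_v$ by Lemma 4(2). In increasing lexicographic order of $v$, define
$$\mu_v:=\nu+\sum_{v'<v}\nu_{v'},\qquad \nu_v:=A\cdot\mu_v^{W_v},$$
with $\nu_v:=0$ if $W_v$ is empty. Let $\rho_v$ be the ratio from Lemma 1, and put $g_v:=(\mu_v+\nu_v)/\mu_v$. Then $g_v=1+A/\rho_v\ge1+A$ on $T_v$, and $g_v=1$ elsewhere. So $g_v$ is nondecreasing along a path, except in the step that leaves $T_v$. Moreover,
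$$\nu+\nu^*=\nu\prod_vg_v.$$
This gives (3) and the mass bound in (1). For $y\in W_v$ we have $\nu_v(y)\ge A\mu_v(y)\ge\nu(y)$, which completes (1).

For (2), let $\sigma_m(x)=v$. The surprising successors $xb$ are exactly those outside $T_v$. Only components $\nu_{v'}$ with $v'<v$ give them mass, so $\nu^*(xb)\le\mu_v(xb)$. Since $\nu^*(x)\ge\nu_v(x)$, Lemma 1 yields
$$h_m^{\nu^*}(x)\le\big(\rho_v(x)-\rho_v(xa)\big)/A\qquad\text{for any }xa\in T_v.$$
On the interval of a path where $\sigma_m=v$, these bounds telescope to at most $1/A$. There are at most $2^m$ such intervals.

The function in (4) equals
$$\Big(1-\frac1{g_v}\Big)\cdot\Big(\mathbf 1[v<\sigma_m]\prod_{v'>v}\frac1{g_{v'}}\Big).$$
The first factor has norm at most $4$. The second is at most $1/A$, because where it is nonzero it includes the term $v'=\sigma_m(x)$. Every path splits into at most $2^m$ intervals on which it is nonincreasing, so its norm is at most $2^{m+1}/A$. ∎

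We apply this lemma twice. The first application makes surprises improbable along every path.

**Lemma 6 (Summable Hazards).** *There is a limit computable prior $P_1\ge(1-\varepsilon)M$ such that $h_j^{P_1}$ is uniformly summable for every $j$, by an oracle procedure that is uniform in $j$.*

*Proof.* Let $\delta_m:=\varepsilon2^{-m-1}/c_m$. By Lemma 4(3), choose $n_1<n_2<\cdots$ such that an $m$-surprise after time $n_m$ has $Q$-probability at most $\delta_m$. For $y\in\mathcal X^{n_{m+1}}$, put $\nu_m(y):=Q(y)$ if $y$ has such a surprise, and $\nu_m(y):=\delta_mQ(y)$ otherwise. Lemma 5 at level $m$ gives a measure $\nu_m^*$ of mass at most $2c_m\delta_m=\varepsilon2^{-m}$. Define
$$\widetilde Q:=Q+\sum_m\ \sum_{|y|=n_{m+1}}\nu_m^*(y)\,\Delta_{z(y)}.$$
Its mass is at most $1+\varepsilon$. Let $P_1$ be $\widetilde Q$ divided by this mass.

Let $i\ge j$ and $|x|\ge n_i$, and suppose the step from $x$ to $xa$ is a $j$-surprise. No $z(y)$ with $|y|\le|x|$ passes through $xa$. For the $m$ with $n_m\le|x|<n_{m+1}$ we have $Q(xa)=\nu_m(xa)\le\nu^*_m(xa)$. Hence
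$$\widetilde Q(xa)\le2\sum_{m:\ n_{m+1}>|x|}\nu_m^*(xa).$$
Every $m$ in this sum satisfies $m\ge i\ge j$ and $\nu_m^*(x)\le\widetilde Q(x)$. Therefore $h_j^{P_1}(x)\le2\sum_{m:\,n_{m+1}>|x|}h_m^{\nu_m^*}(x)$. By Lemma 5(2), every $\omega$ satisfies
$$\sum_{t\ge n_i}h_j^{P_1}(\omega_{1:t})\le2\sum_{m\ge i}2^{-4m}\le2^{-i}.\qquad∎$$

The second application controls the beliefs themselves.

**Lemma 7 (Summable Belief Changes).** *There are a limit computable prior $P^\circ\ge(1-\varepsilon)M$ and a uniformly summable function $d$ with the following property. For every effectively closed $L$ and every $\omega\in L$, we have $P^\circ(L\mid\omega_{1:t})\to1$, and for all sufficiently large $t$,*
$$|P^\circ(L\mid\omega_{1:t})-P^\circ(L\mid\omega_{<t})|\le d(\omega_{1:t}).$$

*Proof. Parameters.* Start from $P_1$ and $N_0:=1$. For $m=1,2,\dots$, choose a rational $\eta_m\in(0,\frac12]$ with
$$2c_m\eta_m\le\frac{\varepsilon2^{-m}}{N_{m-1}}\min_{|x|\le N_{m-1}}P_1(x).\tag{2}$$
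Then choose $N_m>N_{m-1}$ such that
$$\sum_{t\ge N_m}h_m^{P_1}(\omega_{1:t})\le\eta_m/2\quad\text{for all }\omega.\tag{3}$$

*Construction.* We define measures $P_1\le P_2\le\cdots$ of mass at most $1+\varepsilon$. The difference $P_m-P_1$ will consist of point masses at strings $z(y)$ with $|y|\le N_m$. These have no surprises after time $N_m$, so (3) also holds for $P_m$.

Given $P_m$, restrict it to $\mathcal X^{N_{m+1}}$. Let $W$ be the set of strings of that length with no $m$-surprise after time $N_m$, and put $G_m:=P_m^W$. By Lemma 4(2), the prefixes $T$ of $W$ are all strings of length at most $N_{m+1}$ with no such surprise. By Lemma 1 and (3), the ratio $P_m/G_m$ equals $1$ up to length $N_m$, and on $T$ it is nonincreasing and at least $1-\eta_m/2$. Define
$$\nu_m:=P_m-(1-\eta_m)G_m,\qquad r_m:=\nu_m/P_m.$$
On $T$, the function $r_m$ is nonincreasing with values in $[\eta_m/2,\eta_m]$. Off $T$ it equals $1$. In particular $\nu_m$ is strictly positive, and its mass is at most $2\eta_m$.

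Let $\nu_{m,v}$ and $\nu_m^*$ be given by Lemma 5 at level $m$, and set
$$P_{m+1}:=P_m+\sum_{|y|=N_{m+1}}\big(\nu_m^*(y)-\nu_m(y)\big)\Delta_{z(y)}.$$
On strings of length at most $N_{m+1}$ this means
$$P_{m+1}=(1-\eta_m)G_m+\nu_m^*.\tag{4}$$
The added mass is at most $2c_m\eta_m$. By (2), the $P_m$ converge in total variation to a limit computable measure $P_\infty$ of mass at most $1+\varepsilon$. Let $P^\circ:=P_\infty/P_\infty(\epsilon)$.

*Successive measures have slowly varying ratios.* We claim that
$$\|P_m/P_{m+1}\|_{N_{m+1}}=O(2^m).\tag{5}$$
Write $P_m/P_{m+1}=1/(1+r_mu)$ with $u:=\nu_m^*/\nu_m-1\ge0$. By Lemma 5(3), a path splits into at most $2^m+2$ intervals on which $u$ is nondecreasing and membership in $T$ is constant. Within an interval, a step from $(r,u)$ to $(r',u')$ raises the ratio by
$$\frac1{1+r'u'}-\frac1{1+ru}\le\frac r{r'}-1.$$
These bounds vanish off $T$ and sum to at most $1$ on $T$. The ratio lies in $[0,1]$, so its variation on each interval is at most $3$. This proves (5).

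Define
$$\varphi_{m,v}(x):=\mathbf 1[v<\sigma_m(x)]\ \nu_{m,v}(x)/P_\infty(x)\qquad(|x|\le N_{m+1}).$$
This vanishes at length $N_{m+1}$, and we extend it by zero to longer strings. It factors as
$$\varphi_{m,v}=\frac{\mathbf 1[v<\sigma_m]\,\nu_{m,v}}{\nu_m+\nu_m^*}\cdot\frac{\nu_m+\nu_m^*}{P_{m+1}}\cdot\frac{P_{m+1}}{P_{m+2}}\cdot\frac{P_{m+2}}{P_\infty}.$$
We bound the four factors in the norm $\|\cdot\|_{N_{m+1}}$.

- The first is $O(2^{-4m})$ by Lemma 5(4).
- The second equals $1-(1-2r_m)P_m/P_{m+1}$. It is $O(2^m)$ by (5) and $\|r_m\|_{N_{m+1}}\le4$.
- The third is $O(2^m)$ by (5) for $m+1$.
- The fourth has values in $[1-1/N_{m+1},1]$ by (2), so its norm is at most $2$.

Hence $\sum_v\|\varphi_{m,v}\|_{N_{m+1}}=O(2^{-m})$. Put $d(\epsilon):=0$ and
$$d(xa):=\sum_{m,v}|\varphi_{m,v}(xa)-\varphi_{m,v}(x)|.$$
For $|x|\ge N_i$ only the terms with $m\ge i$ remain. So both $\tau_d(x)$ and $\sum_{m,v}\varphi_{m,v}(x)$ are $O(2^{-i})$, and $d$ is uniformly summable.

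*Beliefs in terms of $\varphi$.* Fix $j$ and a string $x$ with $|x|\ge N_j$ and $s_j(x)=1$. Let
$$D_m:=P_m\{\omega\in\Gamma_x:s_j(\omega_{1:N_m})=0\}$$
if $N_m>|x|$, and let $D_m:=0$ otherwise. By Lemma 4(1) and convergence in total variation, $D_m\to P_\infty(\Gamma_x\setminus L_j)$.

Suppose $N_{m+1}>|x|$, so that $m\ge j$. The measure $G_m$ agrees with $P_m$ up to length $N_m$, and under $G_m$ the bit $s_j$ does not change afterwards. So (4) gives
$$D_{m+1}=(1-\eta_m)D_m+\sum_{v:\,v_j=0}\nu_{m,v}(x).$$
A nonzero term in this sum has $v\le\sigma_m(x)$, and $v\ne\sigma_m(x)$ because $s_j(x)=1$. Solving the recursion with $\kappa_m:=\prod_{i>m}(1-\eta_i)\le1$, we obtain
$$1-P^\circ(L_j\mid x)=\sum_{m\ge j}\kappa_m\sum_{v:\,v_j=0}\varphi_{m,v}(x).$$
By Lemma 4(1), this applies to all long prefixes $x$ of any $\omega\in L_j$. Both claims follow. ∎

### 4.2 Arbitrary Laws

It remains to outweigh the summable changes by a steady rise. We add a small amount of mass on sequences that violate every law, and let its share shrink at each step.

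**Theorem 8 (Nicod's Criterion for All Laws).** *For every $\varepsilon$ there is a limit computable prior $P\ge(1-\varepsilon)M$ with the following property. Let $L$ be any law and let $\omega\in L$. Then, for all but finitely many times $t$ at which $\omega$ tests $L$,*
$$P(L\mid\omega_{1:t})>P(L\mid\omega_{1:s})\quad\text{for all }s<t.$$
*If there are infinitely many tests, the belief in $L$ tends to $1$ along them.*

In particular, on every sequence without non-black ravens the belief in $H$ tends to $1$ and is eventually strictly increasing.

*Proof. Lawless sequences.* Let $i(x)$ be the least index of a set in the list that is tested by the step after $x$. It exists because the list contains the cylinders. To *attack* at $x$ is to append the first symbol that refutes $L_{i(x)}$.

For each $y$ we build $\beta(y)\in\Gamma_y$ symbol by symbol. Suppose we have reached $x\sqsupseteq y$.

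- If $i(x)<i(x')$ for all $x'$ with $y\sqsubseteq x'\sqsubset x$, attack at $x$.
- Otherwise take the least $j$ such that $x$ does not refute $L_j$ but some extension of $x$ does. Move one symbol towards the first such extension in length-lexicographic order.

This is limit computable. The first case occurs finitely often. After that, the least eligible $L_j$ is refuted in finitely many steps, and an index that is no longer eligible never becomes eligible again. A law stays eligible until it is refuted. Hence $\beta(y)$ violates every law.

Let $L_j$ be a law and let $\omega\in L_j$. We claim:

> $(*)$ For all but finitely many times $t$ at which $\omega$ tests $L_j$, no $\beta(y)$ with $|y|<t$ begins with $\omega_{1:t}$.

Suppose that $\beta(y)$ does begin with $\omega_{1:t}$. Since $i(\omega_{<t})\le j$, there is a shortest $x'$ with $y\sqsubseteq x'\sqsubseteq\omega_{<t}$ and $i(x')\le j$. The first case of the construction applies at $x'$. So $\omega$ attacks at $x'$ and newly refutes one of $L_1,\dots,L_j$. This happens at no more than $j$ prefixes of $\omega$, so $y$ belongs to a fixed finite set. Each of the corresponding $\beta(y)$ violates $L_j$ and therefore differs from $\omega$. This bounds $t$ and proves $(*)$.

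*The prior.* Take $P^\circ$ and $d$ from Lemma 7. After setting $d$ to zero on finitely many strings, we may assume $\tau_d\le\varepsilon/4$. Define
$$f(x):=\varepsilon2^{-|x|}+4\tau_d(x),\qquad \ell(x):=\sum_a\big(f(x)-f(xa)\big)P^\circ(xa).$$
Then $f\le2\varepsilon\le1$ and $f\to0$ uniformly. By (1), $f(x)-f(xa)>4d(xa)$. So $\ell>0$, and telescoping gives $\sum_{y\sqsupseteq x}\ell(y)=f(x)P^\circ(x)$. Let
$$P:=\frac1{1+f(\epsilon)}\Big(P^\circ+\sum_y\ell(y)\Delta_{\beta(y)}\Big).$$
This is a limit computable prior with $P\ge(1-O(\varepsilon))M$.

*Confirmation.* No $\beta(y)$ lies in the law $L$, so
$$P(L\mid x)=\frac{P^\circ(L\cap\Gamma_x)}{(1+f(x))P^\circ(x)+\sum_{y:\ y\sqsubset x\sqsubset\beta(y)}\ell(y)}\le\frac{P^\circ(L\mid x)}{1+f(x)}=:g(x).$$
By $(*)$, equality holds after all but finitely many tests along $\omega$.

By Lemma 7, $g(\omega_{1:t})\to1$. Let $p,f$ and $p',f'$ be the values of $P^\circ(L\mid\cdot)$ and $f$ at $\omega_{<t}$ and $\omega_{1:t}$. For large $t$ we have $p'\ge\frac12$, and thus
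$$p'(1+f)-p(1+f')=p'(f-f')+(p'-p)(1+f')\ge\tfrac12(f-f')-2d(\omega_{1:t})>0.$$
So $g$ increases strictly along $\omega$ from some time $t_0$ on. The finitely many beliefs before $t_0$ are below $1$, because $L$ contains no cylinder and every cylinder has positive mass. Hence for large $t$ the value $g(\omega_{1:t})$ exceeds all earlier beliefs. After a late test, this value is the belief. ∎

### 4.3 All $F$s Are $G$s

Unrefuted laws of the form $H_S$ are jointly satisfiable once something has been observed, so Example 3 does not apply to them. Let $Y\subseteq\mathcal X$ be a nonempty set of kinds that our laws may exclude. The choice $Y=\{\overline BR\}$ gives the raven hypothesis, and $Y=\mathcal X$ gives all laws of this form.

**Theorem 9 (Nicod's Criterion without Exceptions).** *Let $r:=\min\{\#Y,k-1\}$. For every $\varepsilon$ there is a limit computable prior $P$ such that:*

1. *$P\ge(1-\varepsilon)2^{-r}M$.*
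2. *$P(H_S\mid xa)>P(H_S\mid x)$ whenever $\emptyset\ne S\subseteq Y$ and $xa$ contains no symbol of $S$.*
3. *$P(L\mid\omega_{1:t})\to1$ for every effectively closed $L$ and every $\omega\in L$.*

The idea is to toss a fair coin for each kind in $Y$ to decide whether it exists, and otherwise to imitate $P_1$.

*Proof. Construction.* Take $P_1$ from Lemma 6 and write $h:=h_k^{P_1}$. For $x\ne\epsilon$, let $\mathrm{new}(x)$ be the set of symbols in $Y$ that do not occur in $x$. The guess $\sigma_k(x)$ marks exactly the symbols absent from $x$, so a new symbol is a $k$-surprise. For $b\in\mathrm{new}(x)$ put
$$q_b(x):=\frac{P_1(b\mid x)}{1-\sum_{b'\in\mathrm{new}(x),\,b'<b}P_1(b'\mid x)}\le P_1(\mathrm{new}(x)\mid x)\le h(x).$$

Choose $N\ge2$ with $\tau_h(x)\le\frac14$ for $|x|\ge N-1$, and define
$$\lambda(x):=\begin{cases}1-\varepsilon|x|/N&\text{if }|x|<N,\\ \tau_h(x)+2^{-|x|}&\text{otherwise.}\end{cases}$$
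Along every path, $\lambda$ decreases strictly from $1$ towards $0$. By (1), every $x\ne\epsilon$ satisfies $\lambda(x)\ge1-\varepsilon$ or $\lambda(x^-)-\lambda(x)\ge h(x)$. Define $p_b(x)\in(0,1)$ by
$$1-p_b(x)=(1-q_b(x))\,\lambda(x)/\lambda(x^-).$$
In either case,
$$\lambda(x^-)\,p_b(x)=\lambda(x^-)-\lambda(x)+q_b(x)\lambda(x)\ge(1-\varepsilon)q_b(x).\tag{6}$$

Let $P$ be the distribution of the following process. Draw the first symbol $\omega_1$ from $P_1$, and draw a uniformly random set $Z\subseteq\mathrm{new}(\omega_1)$. Given a nonempty history $x$, *try* the symbols $b\in Z\cap\mathrm{new}(x)$ in increasing order. The trial of $b$ succeeds with probability $p_b(x)$, and at the first success we stop and output that symbol. If there is no success, draw the next symbol from $P_1(\cdot\mid x)$ conditioned on lying outside $\mathrm{new}(x)$.

With $Z=\mathrm{new}(\omega_1)$ and with $q_b$ in place of $p_b$, the same process generates $P_1$.

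*Beliefs.* Fix $x\ne\epsilon$ and let $Z_x:=\mathrm{new}(x_1)\setminus\mathrm{new}(x)$. The joint probability of $x$ and a set $Z$ with $Z_x\subseteq Z\subseteq\mathrm{new}(x_1)$ has the form
$$2^{-\#\mathrm{new}(x_1)}\,C(x)\prod_{b\in Z\cap\mathrm{new}(x)}w_b(x).$$
Here $C(x)$ does not depend on $Z$. The factor $w_b(x)$ accounts for the failed trials of $b$: it is the product of $1-p_b(x_{<t})$ over those $2\le t\le|x|$ at which $x_t$ is not a new symbol smaller than $b$. So, given $x$, the events $b\in Z$ for $b\in\mathrm{new}(x)$ are independent, with probabilities $w_b(x)/(1+w_b(x))$.

Along a path that never contains $b$, this product omits at most $k$ times. Since $\lambda\to0$, it follows that $w_b\to0$. By dominated convergence, every symbol of $Z$ almost surely occurs. Hence, for $S\subseteq\mathrm{new}(x)$,
$$P(H_S\mid x)=\prod_{b\in S}\frac1{1+w_b(x)}.\tag{7}$$
This never decreases while $H_S$ is unrefuted, and it increases strictly whenever the observed symbol is not new. The first step is strict too, because $P(H_S)=P_1(\omega_1\notin S)\,2^{-\#S}<2^{-\#S}$. We make the remaining steps strict below.

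*Dominance.* Compare $C(x)$ with $P_1(x)$ trial by trial. The trials of symbols outside $Z_x$ are absent from $C(x)$, which only increases it. Suppose $b\in Z_x$ first occurs directly after the prefix $y$. Its failed trials contribute to $C(x)/P_1(x)$ some of the factors $\lambda(y')/\lambda(y'^-)$ with $\epsilon\ne y'\sqsubset y$. Their product is at least $\lambda(y^-)$. Its successful trial contributes $p_b(y)/q_b(y)$. By (6), the total contribution of $b$ is at least $1-\varepsilon$. Therefore
$$P(x)\ge2^{-r}C(x)\ge2^{-r}(1-\varepsilon)^rP_1(x).$$

*Convergence.* Let $\omega\in L_j$ and $m:=\max\{j,k\}$. For a prefix $x$ of $\omega$, let $E_x$ be the set of extensions of $x$ with no further $m$-surprise. If $x$ is long, then $E_x\subseteq L_j$ by Lemma 4(1). The probability of a further surprise is at most the expected sum of the hazards, so $P_1(E_x\mid x)\to1$ by Lemma 6.

Given $x$ and $Z\cap\mathrm{new}(x)=\emptyset$, every continuation without new symbols is at least as probable as under $P_1$. So for long $x$,
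$$P(L_j\mid x)\ge P_1(E_x\mid x)\prod_{b\in\mathrm{new}(x)}\frac1{1+w_b(x)},$$
and the right side tends to $1$ along $\omega$.

*Strictness.* List the nonempty strings as $y^1,y^2,\dots$ in order of length. At stage $i$, multiply the measure by $1-\delta_i$ on all $\Gamma_{y^ia}$ with $a\notin\mathrm{new}(y^i)$, where $\delta_i>0$. This changes beliefs only at prefixes of $y^i$. In particular, before stage $i$ the beliefs at $y^i$ and its successors still have their original values.

The belief in an unrefuted $H_S$ at $y^i$ is a weighted mean of the beliefs at the successors. By (7), stage $i$ reduces the weight only of values strictly above this mean. So the mean falls strictly, and all inequalities in (2) with $x=y^i$ become strict.

Let $\gamma_i$ be the least margin, after stage $i$, of the finitely many inequalities with $x\in\{\epsilon,y^1,\dots,y^i\}$. Choose rational
$$\delta_i\le2^{-i}\min\{\varepsilon,\gamma_0/8,\dots,\gamma_{i-1}/8\}.$$
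All stages after $i$ together multiply the measure by a density in $[1-\gamma_i/8,1]$, and so move each belief by at most $\gamma_i/4$. By induction all $\gamma_i$ are positive, and all inequalities are strict in the limit.

The limit is limit computable and has a density in $[1-\varepsilon,1]$ with respect to $P$. After normalization it therefore retains dominance, up to a factor $1-\varepsilon$, and convergence. ∎

**Corollary 10 (Universal Learning in the Limit).** *Let $P$ be as in Theorem 9. For a computable learner $\psi:\mathcal X^*\to\mathbb N$, let $C_e$ be the set of sequences on which its answers converge to $e$. Then $P(C_e\mid\omega_{1:t})\to1$ for every $\psi$, every $e$, and every $\omega\in C_e$.*

*Proof.* For some $n$, the sequence $\omega$ lies in the effectively closed set $\{\omega':\psi(\omega'_{1:t})=e\text{ for all }t\ge n\}\subseteq C_e$. ∎

### 4.4 The Price of Having No Exceptions

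**Theorem 11 (One Bit per Kind Is Necessary).** *Let $\#Y=r\le k-2$ and $c>2^{-r}$. There is a universal machine for which no prior $P\ge cM$ satisfies Theorem 9(2), even with weak inequalities.*

*Proof.* Let $Y=\{a_1,\dots,a_r\}$, and let $0$ and $1$ be two other symbols. Put
$$y_0:=\epsilon,\quad y_1:=1,\quad y_{i+1}:=y_ia_i,\qquad X_0:=\{0\},\quad X_1:=\mathcal X\setminus Y,\quad X_{i+1}:=X_i\cup\{a_i\}.$$
Consider the universal machine that reads $n$ bits and simulates $U$ if all of them are zero. Otherwise it prints $0^\infty$ or $y_{r+1}0^\infty$, according to the next bit. Suppose that $P\ge cM$ for this machine and that $P$ satisfies the weak inequalities. Let $u_i:=P(X_i^\infty\mid y_i)$ and $\pi_i:=P(y_{i+1})/P(y_i)$. Then $u_{r+1}=1$, and both $u_0$ and $\prod_{i=0}^r\pi_i$ are at least $c(1-2^{-n})/2$.

The sets $X_i^\infty$ and $\Gamma_{y_{i+1}}$ are disjoint, so
$$u_i+\pi_iu_{i+1}\le P(X_{i+1}^\infty\mid y_i)\le u_{i+1}.$$
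The second inequality is Nicod's criterion for $i<r$, and is trivial for $i=r$. With $\theta_i:=u_i/u_{i+1}$ we get $\pi_i\le1-\theta_i$. Hence
$$\frac{c^2(1-2^{-n})^2}4\le u_0\prod_{i=0}^r\pi_i\le\prod_{i=0}^r\theta_i(1-\theta_i)\le4^{-(r+1)}.$$
For large $n$ this contradicts $c>2^{-r}$. ∎

For the raven hypothesis, the best overhead that can be guaranteed for all machines is thus one bit. Taking $1=BR$, the proof uses only that a black raven does not disconfirm $H$ in the first step. For $Y=\mathcal X$, applying the theorem to a subset of size $k-2$ places the price between $k-2$ and $k-1$ bits.

## 5 Discussion

The predictive success of Solomonoff induction gives no reason to reject Nicod's criterion. That success rests on dominance, and dominance is compatible with the criterion. The violations found in [14] and the persistent doubt of Theorem 2 use a further property: $M$ can be approximated from below, so programs can watch it and react to it. Our priors give up this property and remain limit computable. They cannot be made computable, since no computable prior learns every computable sequence [18].

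Our constructions use the definition of $M$ only in Lemma 4(3). If limit computability is not required, Theorems 8 and 9 hold with any prior in place of $M$. They also hold for any countable family of closed hypotheses, once the cylinders and the laws $H_{\{a\}}$ are added to the list. Good's counterexample [4] shows that a reasonable prior can violate Nicod's criterion. Nevertheless, at a cost arbitrarily close to one bit, every prior can be replaced by one that satisfies the criterion for $H$ everywhere.

The scepticism of [14] about the unrestricted criterion is justified in two respects. For laws that relate different observations, finitely many exceptions must be allowed (Example 3). And the price of allowing none grows without bound with the number of kinds (Theorem 11).

Our priors accept Hempel's conclusion that a green apple confirms $H$. No prior $P\ge cM$ escapes it entirely: on a sequence of green apples its belief in $H$ tends to $1$ from below, so it rises infinitely often. We have not compared the degrees of confirmation provided by apples and by ravens. We also leave open whether the priors of Theorems 8 and 9 can be taken to be the same, at the price stated in Theorem 9.

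## List of Notation

| Symbol | Meaning |
|---|---|
| $\mathcal X$, $k$ | the alphabet and its size |
| $x,y$; $\omega$; $\epsilon$ | finite strings; an infinite string; the empty string |
| $x^-$ | $x$ without its last symbol |
| $\Gamma_x$ | the infinite extensions of $x$ |
| $\Delta_\omega$ | the unit mass at $\omega$ |
| $M$, $M_{\mathrm{norm}}$ | Solomonoff's prior and its normalization |
| $H$, $H_S$ | 'all ravens are black'; 'no symbol of $S$ occurs' |
| $L_j$ | the $j$th effectively closed set |
| $\sigma_m(x)$, $s_j(x)$ | the guess about $L_1,\dots,L_m$ and its $j$th bit |
| $z(x)$ | the extension of $x$ without further surprises |
| $h_m^P(x)$ | the probability of an $m$-surprise directly after $x$ |
| $\tau_d(x)$ | the supremum of the sums of $d$ along paths after $x$ |
| $\lVert g\rVert_n$ | maximum plus largest pathwise variation, up to length $n$ |
| $\nu^W$, $\nu^*$ | the rerouted measure (Lemma 1) and the smoothed measure (Lemma 5) |
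| $Q$, $P_1$, $P^\circ$ | the priors of Lemmas 4, 6, and 7 |
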